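# The Generalisation Benefit of Invariance in Kernel Methods Without Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When the target is invariant and the labels are noisy, averaging a kernel ridge regression predictor over the group strictly reduces its expected test error. The known guarantee is proportional to the noise variance. We determine the best guarantee available without noise. For a bounded kernel, a compact group and a fixed ridge, the benefit after $n$ examples is at least $n^{-O(\sqrt n)}$ whenever the target overlaps the non-invariant part of the kernel. This rate is optimal. A construction with a group of order two matches the exponent up to a constant factor, including its dependence on the ridge and on the overlap. The lower bound rests on a deterministic fact about ridge regression: the predictors obtained by deleting $O(\sqrt n)$ examples have an affine combination that almost cancels the whole training set.

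## 1 Introduction

A model trained on an invariant target need not come out invariant. If it does not, averaging it over the group improves it. Under the squared loss, the improvement is the squared distance from the model to the invariant functions [3]. A lower bound on the benefit of averaging is therefore a limit on how fast training can find a symmetry by itself.

Elesedy [1, Theorem 5] stated such a bound for kernel ridge regression (KRR). For a kernel bounded by one, $n$ examples, ridge $\rho$ and noise variance $\sigma^2$, it reads

$$
\mathbb E[\Delta(f,\mathcal Of)]\ \ge\ \frac{b+\sigma^2\dim_{\rm eff}(\mathcal H_\perp)}{(\sqrt n+\rho/\sqrt n)^2}. \tag{1}
$$

Here $\Delta(f,\mathcal Of)$ is the reduction in test error due to averaging. The effective dimension $\dim_{\rm eff}(\mathcal H_\perp)$ measures the non-invariant part of the kernel, and $b$ measures its overlap with the target.

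The term in $\sigma^2$ is correct, but the term in $b$ is not. Its proof uses the inequality $u^\top ABAu\ge\lambda_{\min}(A)^2\,u^\top Bu$, which can fail for positive matrices that do not commute. Elesedy's thesis [2] credits Bouabid and Fawkes with finding an error in [1]. It restates the theorem with the first term replaced by the benefit in the noiseless problem, a non-negative quantity that we call $\mathcal E_n$. We know of no general lower bound on $\mathcal E_n$.

This matters in applications such as surrogate models for physical systems, where the symmetry is exact and the labels come from a deterministic computation. In this paper we find what can replace the term $b$ in (1).

### 1.1 Summary of Contributions

Our main result is Theorem 5. Under the assumptions of [1], if $b>0$ and $\rho$ is fixed, then

$$
\mathcal E_n\ \ge\ n^{-O(\sqrt n)}.
$$

The bound is explicit and holds at every $n\ge2$. It needs no eigenvalue decay, and the target need not belong to the reproducing kernel Hilbert space (RKHS).

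Theorem 7 shows that this cannot be improved. Consider the problems with $b\ge e^{-L}$ whose kernel has a non-invariant part of constant size. Over polynomial ranges of $\rho$ and $L$, the smallest benefit among them is

$$
\inf\mathcal E_n=\exp\left(-\Theta\Big(\sqrt{nL/\rho}\,\log n\Big)\right).
$$

Moreover, no rate of the form $n^{-o(\sqrt n)}$ is a valid lower bound, even if it is only required to hold eventually for each fixed problem.

Two further results show when fast decay occurs. Theorem 8 gives a fixed problem with the Laplace kernel on which $\mathcal E_n\le e^{-\Omega(\sqrt n)}$. Proposition 9 gives a polynomial lower bound when the non-invariant part of the kernel is rarely small.

Section 2 gives the setting, Section 3 studies the effect of adding and deleting examples, and Section 4 proves the results above. Earlier work is discussed in Section 5.

## 2 Background and Preliminaries

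### 2.1 Technical Setup and Assumptions

We use the setting of [1]. A compact, second countable Hausdorff group $\mathcal G$, with Haar probability measure $dg$, acts measurably on a Polish space $\mathcal X$. The input distribution $\mu$ is $\mathcal G$-invariant and has full support. The kernel $k$, with RKHS $\mathcal H$, is measurable, bounded and continuous in each argument. It satisfies

$$
\bar k(x,y):=\int_{\mathcal G}k(x,gy)\,dg=\int_{\mathcal G}k(gx,y)\,dg. \tag{2}
$$

This holds, in particular, when $k$ is *equivariant*, meaning that $k(gx,gy)=k(x,y)$ for all $g,x,y$. The target $f^*$ is measurable, bounded and invariant.

Multiplying $k$ and $\rho$ by the same constant does not change the predictor, and the predictor is linear in the labels. We therefore normalise so that

$$
\sup_x k(x,x)\le1,\qquad \sup_x|f^*(x)|\le1.
$$

We call such a tuple $(\mathcal X,\mathcal G,\mu,k,f^*)$ a *problem*.

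Norms and inner products without a subscript are those of $L_2(\mu)$. For a kernel $c$ we write $c_x=c(x,\cdot)$, and $T_c$ for its integral operator on $L_2(\mu)$. The Hilbert–Schmidt norm $\|T_c\|_{\rm HS}$ equals the $L_2(\mu\otimes\mu)$ norm of $c$. We will use that $0\preceq A\preceq B$ implies $\|A\|_{\rm HS}\le\|B\|_{\rm HS}$.

### 2.2 The Non-Invariant Part of the Kernel

Let $\mathcal Ov(x)=\int v(gx)\,dg$, $P=\mathrm{id}-\mathcal O$ and $k^\perp=k-\bar k$.

**Lemma 1** ([1, Lemmas 1–3, C.1 and C.2]). *On both $L_2(\mu)$ and $\mathcal H$, the operator $\mathcal O$ is the orthogonal projection onto the invariant functions. The kernel $\bar k$ is invariant in each argument. The space $\mathcal H_\perp=P\mathcal H$ has reproducing kernel $k^\perp$, and $T_{k^\perp}=PT_kP$. The inclusion $\mathcal H\to L_2(\mu)$ is injective.*

Define

$$
J(x)=\int k^\perp(x,y)^2\,d\mu(y),\qquad
\dim_{\rm eff}(\mathcal H_\perp)=\int J\,d\mu,\qquad
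b=\int (f^*)^2J\,d\mu .
$$

All three lie in $[0,1]$. The function $J(x)$ is $j^\perp(x,x)$ in the notation of [1].

When $\mathcal H_\perp\ne\{0\}$, we measure its size by a number $\omega$.

- If $k$ is equivariant or $\dim\mathcal H_\perp=1$, let $\omega=\dim_{\rm eff}(\mathcal H_\perp)^{1/2}=\|T_{k^\perp}\|_{\rm HS}$.
- Otherwise, let $\omega$ be the second largest eigenvalue of $T_{k^\perp}$, counted with multiplicity.

In either case $0<\omega\le1$, by the injectivity in Lemma 1.

### 2.3 Kernel Ridge Regression and the Noiseless Gap

Given examples $(x_i,y_i)$ and $\rho>0$, KRR minimises $\sum_i(f(x_i)-y_i)^2+\rho\|f\|_{\mathcal H}^2$ over $\mathcal H$. The solution is $f=\sum_i\alpha_ik_{x_i}$ with $\alpha=(K+\rho I)^{-1}y$, where $K$ is the Gram matrix. Equivalently, $\rho\alpha_i=y_i-f(x_i)$. The empty sample gives $f=0$.

Since $f^*$ is invariant, the generalisation gap is

$$
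\Delta(f,\mathcal Of)=\|f-f^*\|^2-\|\mathcal Of-f^*\|^2=\|Pf\|^2.
$$

Let $f_n$ be trained on $(X_i,f^*(X_i))_{i\le n}$, with the $X_i$ drawn independently from $\mu$. The *noiseless gap* is

$$
\mathcal E_n=\mathbb E\|Pf_n\|^2 .
$$

With independent, centred label noise, the expected gap is $\mathcal E_n$ plus a term proportional to $\sigma^2$. Our lower bounds can thus be added to the noise term in (1).

## 3 Adding and Deleting Examples

Throughout this section and the next, $\kappa=1+n/\rho$.

### 3.1 Adding an Example

Fix any $l<n$ inputs $x_1,\dots,x_l$. Let $f$ be trained on their noiseless labels and let $r=f^*-f$. Define

$$
C=\Big(\mathrm{id}+\rho^{-1}\sum_{i\le l}k_{x_i}\otimes k_{x_i}\Big)^{-1}\ \text{ on }\mathcal H,
\qquad c(x,y)=\langle k_x,Ck_y\rangle_{\mathcal H}.
$$

This $c$ is the Gaussian process posterior covariance. Since $\kappa^{-1}\mathrm{id}\preceq C\preceq\mathrm{id}$, we have

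$$
|c|\le1,\qquad PT_cP\succeq T_{k^\perp}/\kappa. \tag{3}
$$

Also, $k-c$ is a sum of at most $l$ products $\psi(x)\psi(y)$ with $\psi\in\mathcal H$. By the Sherman–Morrison formula, adding the example $(x,f^*(x))$ gives the predictor

$$
f^x=f+\frac{r(x)}{\rho+c(x,x)}\,c_x. \tag{4}
$$

The first lemma says that one random example cannot make the predictor invariant.

**Lemma 2.** *Suppose $\mathcal H_\perp\neq\{0\}$ and let $\delta=\omega^3/(160\kappa^4)$. Then*

$$
\int\|Pf^x\|^2\,d\mu(x)\ \ge\ \delta^2\|Pf\|^2.
$$

*In particular, $\mathcal E_{l+1}\ge\delta^2\mathcal E_l$ for every $l<n$.*

*Proof.* The claim is trivial if $Pf=0$. It is homogeneous in $f^*$, and we will not use the normalisation $|f^*|\le1$. So we may assume that $F=Pf$ has norm one. Put

$$
\varepsilon^2=\int\|Pf^x\|^2\,d\mu(x),\qquad \Pi=P-F\otimes F,
$$

so that $\Pi$ is an orthogonal projection on $L_2(\mu)$.

If $v=Pv$ and $0<\|v\|\le1$, then for every real $a$,

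$$
\|F+av\|^2\ge1-\frac{\langle F,v\rangle^2}{\|v\|^2}=\frac{\|\Pi v\|^2}{\|v\|^2}\ge\|\Pi v\|^2 .
$$

The outer inequality also holds for $v=0$. Taking $v=Pc_x$ in (4) and integrating over $x$ gives

$$
\|\Pi T_c\|_{\rm HS}\le\varepsilon. \tag{5}
$$

Suppose first that $\omega$ is the second eigenvalue of $T_{k^\perp}$. The span of the top two eigenvectors contains a unit vector orthogonal to $F$. Hence (3) and (5) give $\varepsilon\ge\omega/\kappa\ge\delta$.

From now on $k$ is equivariant or $\dim\mathcal H_\perp=1$, and we may assume $\varepsilon\le\omega/(4\kappa)$. Set

$$
u(x)=\langle c_x,F\rangle,\qquad \theta=\langle u,F\rangle .
$$

Then $|u|\le1$, $\theta\le1$ and $\|\Pi u\|\le\varepsilon$. We have $PT_cP=\theta\,F\otimes F+\Pi T_cP+(F\otimes F)T_c\Pi$. By (3) and (5) this gives $\omega/\kappa\le\theta+2\varepsilon$, so

$$
\theta\ge\omega/(2\kappa). \tag{6}
$$

Thus $u$ is far from invariant. We show that a small $\varepsilon$ would make it nearly invariant.

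Let $c'(x,y)=c(x,y)-u(x)u(y)/\theta$ and $B(x)=\rho+c'(x,x)$. With $v=\int F(y)k_y\,d\mu(y)$, we have $u(x)=\langle k_x,Cv\rangle_{\mathcal H}$ and $\theta=\langle v,Cv\rangle_{\mathcal H}$. So $B\ge\rho$ by Cauchy–Schwarz. Since $T_{c'}F=0$,

$$
\|PT_{c'}\|_{\rm HS}=\|\Pi T_{c'}\|_{\rm HS}\le\varepsilon+\varepsilon/\theta\le2\varepsilon/\theta .
$$

Hence $\|T_{c'}-\mathcal OT_{c'}\mathcal O\|_{\rm HS}\le4\varepsilon/\theta$. The kernel of $\mathcal OT_{c'}\mathcal O$ is invariant in both arguments. It follows that, for each $g$, the function

$$
q_g(x,y)=c'(gx,gy)-c'(x,y)
$$

has $L_2(\mu\otimes\mu)$ norm at most $8\varepsilon/\theta$.

Now $k-c'$ is a sum of at most $n$ products. The difference $k(gx,gy)-k(x,y)$ vanishes if $k$ is equivariant, and is a difference of two products if $\dim\mathcal H_\perp=1$. So $q_g$ is pointwise a sum of at most $2n+2\le4n$ products, and Lemma A.1 gives

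$$
\int|B(gx)-B(x)|\,d\mu(x)\le16\sqrt n\,\varepsilon/\theta. \tag{7}
$$

Next, (4) gives

$$
(\rho+c(x,x))\langle Pf^x,F\rangle=B(x)+u(x)\big(r(x)+u(x)/\theta\big).
$$

Because $Pr=-F$ and $Pu=\theta F+\Pi u$, we have $r+u/\theta=s+\Pi u/\theta$, where $s=\mathcal O(r+u/\theta)$ is invariant. The function $\zeta=B+us$ therefore satisfies

$$
\|\zeta\|\le(\rho+1)\varepsilon+\varepsilon/\theta\le(\rho+2)\varepsilon/\theta .
$$

Eliminating $s$ between the points $x$ and $gx$ gives

$$
B(x)\big(u(gx)-u(x)\big)=\zeta(x)u(gx)-\zeta(gx)u(x)+\big(B(gx)-B(x)\big)u(x).
$$

Using $B\ge\rho$, $|u|\le1$ and (7), we obtain

$$
\|u\circ g-u\|_{L_1}\le\frac{2\rho+4+16\sqrt n}{\rho}\cdot\frac\varepsilon\theta\le\frac{20\kappa\varepsilon}\theta .
$$

On the other hand,

$$
2\theta^2\le2\|Pu\|^2=\int\|u\circ g-u\|^2\,dg\le2\int\|u\circ g-u\|_{L_1}\,dg .
$$

So $\varepsilon\ge\theta^3/(20\kappa)$, which is at least $\delta$ by (6). ∎

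The second lemma says that a predictor can stay nearly invariant only if it already fits the target wherever $J$ is large.

**Lemma 3.** *For every $l<n$,*

$$
\mathbb E\int|f^*-\mathcal Of_l|\,J\,d\mu\ \le\ \kappa(\rho+2)\Big(\sqrt{\mathcal E_l}+\sqrt{\mathcal E_{l+1}}\Big).
$$

*Proof.* Condition on the first $l$ inputs and put $\bar r=\mathcal Or=r+Pf$. By (4),

$$
\bar r(x)\,Pc_x=(\rho+c(x,x))(Pf^x-Pf)+(Pf)(x)\,Pc_x .
$$

Let $W$ be multiplication by $w=|\bar r|$. It commutes with $P$ because $w$ is invariant. Taking norms in $L_2(\mu\otimes\mu)$ gives

$$
\|WPT_cP\|_{\rm HS}\le\|WT_cP\|_{\rm HS}\le(\rho+2)\left(\|Pf\|+\Big(\int\|Pf^x\|^2d\mu(x)\Big)^{1/2}\right). \tag{8}
$$

The pointwise square $(k^\perp)^2$ is a positive semidefinite kernel with integral at most one. Apply Cauchy–Schwarz for its quadratic form to the functions $w$ and $1$, and then use (3):

$$
\int wJ\,d\mu\le\|W^{1/2}T_{k^\perp}W^{1/2}\|_{\rm HS}
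\le\kappa\|W^{1/2}PT_cPW^{1/2}\|_{\rm HS}\le\kappa\|WPT_cP\|_{\rm HS}.
$$

The last step uses $2w(x)w(y)\le w(x)^2+w(y)^2$ and the symmetry of the kernel of $PT_cP$. Combine this with (8), take expectations and apply Jensen's inequality. ∎

### 3.2 Deleting Examples

The next result involves neither the group nor the input distribution. It extrapolates from a few deletions to the predictor of the empty sample, which is zero.

**Proposition 4.** *Take any $N\ge1$ examples with labels in $[-1,1]$. For $U\subseteq\{1,\dots,N\}$, let $f_{-U}$ be the KRR predictor with the examples in $U$ deleted. Let $L\ge1$ and $m\ge7(L+\sqrt{NL/\rho})$ be integers. There are real numbers $\gamma_U$, indexed by the sets with $|U|\le m$, such that*

$$
\sum_U\gamma_U=1,\qquad
\Big\|\sum_U\gamma_Uf_{-U}\Big\|_{\mathcal H}\le e^{-L},\qquad
|\gamma_U|\le2\cdot6^m(2N)^{m-|U|}.
$$

*Proof.* Write $\Phi\alpha=\sum_i\alpha_ik_{x_i}$. For $w\in[0,1]^N$ and $W=\operatorname{diag}(w)$, define

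$$
f_w=\Phi(\rho I+WK)^{-1}Wy,\qquad d(w)=\frac{\det(\rho I+WK)}{\det(\rho I+K)} .
$$

The weight $w_i$ appears only in row $i$ of the system $(\rho I+WK)\alpha=Wy$. By Cramer's rule, $d(w)$ and $d(w)f_w$ are affine in each $w_i$. They are therefore the multilinear interpolants of their values on $\{0,1\}^N$.

When $w$ is the indicator of the complement of $U$, we have $f_w=f_{-U}$. The corresponding value $d_U=d(w)$ lies in $(0,1]$, by eigenvalue interlacing for $I+K/\rho$.

Let $S=K(K+\rho I)^{-1}$. When every $w_i$ equals $1-s$,

$$
d(w)=\det(I-sS),\qquad f_w=(1-s)\,\Phi(I-sS)^{-1}(K+\rho I)^{-1}y .
$$

Define

$$
\Gamma_U(s)=\frac{d_U\,s^{|U|}(1-s)^{N-1-|U|}}{\det(I-sS)} .
$$

For $0\le s<1$, interpolation gives the following identities, with sums over all subsets $U$:

$$
\sum_U\Gamma_U(s)=\sum_{j\ge0}s^j,\qquad
\sum_U\Gamma_U(s)f_{-U}=\sum_{j\ge0}s^j\,\Phi S^j(K+\rho I)^{-1}y. \tag{9}
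$$

Let $\tau_1\ge\dots\ge\tau_N$ be the eigenvalues of $K$, and put $z_i=\rho/(\rho+\tau_i)$ and $R=N/\rho$. Since $\operatorname{Tr}K\le N$, we have $\tau_i\le N/i$, and so $z_i\ge(1+R/i)^{-1}$. Take the polynomial $q$ of Lemma A.2 and write $p(t)=q(1-t)=\sum_{j\le m}p_jt^j$. Set

$$
\gamma_U=\sum_{j\le m}p_j\,[s^j]\Gamma_U(s),
$$

where $[s^j]$ extracts a Taylor coefficient at zero. Then $\gamma_U=0$ for $|U|>m$. By (9), $\sum_U\gamma_U=p(1)=1$ and

$$
\begin{aligned}
\Big\|\sum_U\gamma_Uf_{-U}\Big\|_{\mathcal H}
&=\|K^{1/2}p(S)(K+\rho I)^{-1}y\|_{\mathbb R^N}\\
&\le\sqrt N\max_i\frac{\sqrt{\tau_i}}{\tau_i+\rho}|q(z_i)|
\le\max_i\sqrt{Rz_i}\,|q(z_i)|\le e^{-L}.
\end{aligned}
$$

It remains to bound $\gamma_U$. The Taylor coefficients of $(1-s)^{N-1-|U|}$ and of $1/\det(I-sS)$ are each dominated in absolute value by those of $(1-s)^{-N}$. For $j\ge|U|$, therefore,

$$
\big|[s^j]\Gamma_U\big|\le[s^{j-|U|}](1-s)^{-2N}\le(2N)^{j-|U|}.
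$$

Lemma A.3 gives $|p_j|\le6^m$, and summing the geometric series completes the proof. ∎

## 4 Generalisation

### 4.1 A Strict Benefit Without Noise

Suppose $\mathcal E_n$ were extremely small. By Lemmas 2 and 3, predictors trained on slightly fewer examples would fit the target very accurately where $J$ is large. By Proposition 4, the zero function would then fit it too, which is impossible when $b>0$. Our main theorem makes this argument quantitative.

**Theorem 5.** *Consider any problem with $b>0$, any $\rho>0$ and any $n\ge2$. Put*

$$
L=\lceil\log(2/b)\rceil,\qquad m=\Big\lceil7\big(L+\sqrt{nL/\rho}\big)\Big\rceil .
$$

*Then*

$$
\mathcal E_n\ \ge\ \frac{b^2}{(1+\rho)^2}\left(\frac{\omega^3}{2000\,n\,(1+n/\rho)^4}\right)^{2m+4}.
$$

*In particular, $\mathcal E_n\ge n^{-O(\sqrt n)}$ when the problem and the ridge are fixed.*

*Proof.* Define the linear functional $\Lambda(v)=\int(\mathcal Ov)f^*J\,d\mu$ on bounded measurable functions. Then $\Lambda(f^*)=b$, and $|\Lambda(v)|\le\sup|v|\le\|v\|_{\mathcal H}$ for $v\in\mathcal H$.

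Apply Proposition 4 to the first $N=n-1$ examples. For every realisation of the sample,

$$
\frac b2\le b-\Lambda\Big(\sum_U\gamma_Uf_{-U}\Big)
=\sum_U\gamma_U\Lambda(f^*-f_{-U})
\le\sum_{|U|\le m}2\cdot6^m(2N)^{m-|U|}\,\big|\Lambda(f^*-f_{-U})\big| .
$$

The weights in the last sum are deterministic. There are at most $N^j$ sets of size $j$, so the weights add up to at most $4(12n)^m$.

Each $f_{-U}$ is distributed as $f_l$ with $l=n-1-|U|$. Lemma 3, followed by at most $m+1$ applications of Lemma 2, gives

$$
\mathbb E\big|\Lambda(f^*-f_{-U})\big|\le2\kappa(\rho+2)\,\delta^{-(m+1)}\sqrt{\mathcal E_n}.
$$

Taking expectations in the first display and rearranging,

$$
\sqrt{\mathcal E_n}\ \ge\ \frac{b\,\delta^{m+1}}{16\kappa(\rho+2)(12n)^m}\ \ge\ \frac b{1+\rho}\Big(\frac\delta{12n}\Big)^{m+2}.
$$

Finally, $\delta/(12n)=\omega^3/(1920\,n\kappa^4)$. ∎

### 4.2 A Matching Construction

We build a chain of cells. The non-invariant part of the kernel sits at one end, and the residual is driven from the other. The regulariser couples the two endpoints of each cell with one sign, and the examples in that cell couple them with the opposite sign. We tune the two couplings to cancel in expectation, so that only a sampling fluctuation passes through each cell.

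Let $I=\{1,\dots,m\}$ or $I=\{1,2,\dots\}$. For $i\in I$, choose $\pi_i>0$ and $\nu_i>0$ with

$$
\sum_{i\in I}\pi_i=\tfrac12,\qquad \Sigma:=\sum_{i\in I}\rho/\nu_i<\infty .
$$

Let $\mathcal X=(\{0\}\cup I)\times\{\pm1\}$ with the discrete topology, and let $\mathcal G=\{\pm1\}$ act on the second coordinate. Put $\mu(0,s)=1/4$ and $\mu(i,s)=\pi_i/2$.

Define $h_i\in(0,1)$ by $2\rho(h_i^{-1}-h_i)=\nu_i$. Then $h_i\le2\rho/\nu_i$, so $\sum_i h_i<\infty$. Every function $v$ on $\mathcal X$ that does not depend on $s$ for $i\in I$ has unique coordinates $(w,z_0,z_1,\dots)$ with

$$
v(0,s)=z_0+sw,\qquad v(i,s)=\tfrac12(z_{i-1}+z_i).
$$

Let $\mathcal H$ consist of those $v$ for which $\sum_i(z_i-z_{i-1})^2/h_i<\infty$, with norm

$$
\|v\|_{\mathcal H}^2=2w^2+z_0^2+z_{\rm end}^2+\sum_{i\in I}\left[\frac{(z_i-z_{i-1})^2}{2h_i}+\frac{h_i}2(z_i+z_{i-1})^2\right]. \tag{10}
$$

Here $z_{\rm end}$ is $z_m$ for finite $I$, and $\lim_iz_i$ otherwise. By Cauchy–Schwarz the limit exists, and (10) is equivalent to $w^2+z_0^2+\sum_i(z_i-z_{i-1})^2/h_i$. So $\mathcal H$ is a Hilbert space.

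The target $f^*$ is the function with coordinates

$$
w^*=0,\qquad z_i^*=\prod_{j\in I,\ j>i}\frac{1-h_j}{1+h_j}.
$$

**Lemma 6.** *This defines a problem with an equivariant kernel, $\omega=1/4$, $\|f^*\|_{\mathcal H}^2=2$ and $b\ge e^{-8\Sigma}/16$. If $I'\subseteq I$ is finite and $\nu_i=n\pi_i$ for all $i\in I'$, then*

$$
\mathcal E_n\le2\sqrt n\prod_{i\in I'}\nu_i^{-1}.
$$

*Proof.* Each bracket in (10) is at least $|z_i^2-z_{i-1}^2|$. Telescoping from both ends gives

$$
\|v\|_{\mathcal H}^2\ge2w^2+2z_j^2\quad\text{for every }j. \tag{11}
$$

Hence $|v(x)|\le\|v\|_{\mathcal H}$, so $\mathcal H$ is an RKHS with $k(x,x)\le1$. The group acts on $\mathcal H$ by the isometry $w\mapsto-w$, so $k$ is equivariant.

The space $\mathcal H_\perp$ is spanned by $\psi(i,s)=s\,\mathbf 1\{i=0\}$, which has $\|\psi\|_{\mathcal H}^2=2$ and $\|\psi\|^2=1/2$. Thus $k^\perp(x,y)=\psi(x)\psi(y)/2$, $\omega=1/4$ and $b=(z_0^*)^2/16$. Since

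$$
\log\frac{1+h_i}{1-h_i}\le\frac{2h_i}{1-h_i^2}=\frac{4\rho}{\nu_i},
$$

we get $z_0^*\ge e^{-4\Sigma}$.

The target satisfies $0<f^*\le1$ and $z_i^*-z_{i-1}^*=h_i(z_i^*+z_{i-1}^*)$. So $f^*\in\mathcal H$, and for $v\in\mathcal H$ with coordinates $(w,z)$,

$$
\langle f^*,v\rangle_{\mathcal H}=z_0^*z_0+z_{\rm end}+\sum_{i\in I}(z_i^*z_i-z_{i-1}^*z_{i-1})=2z_{\rm end}. \tag{12}
$$

In particular $\|f^*\|_{\mathcal H}^2=2$.

Now let $(w,z)$ be the coordinates of the residual $r=f^*-f_n$. The normal equations of KRR are

$$
\sum_{j\le n}r(X_j)v(X_j)+\rho\langle r,v\rangle_{\mathcal H}=\rho\langle f^*,v\rangle_{\mathcal H}\qquad(v\in\mathcal H). \tag{13}
$$

Let $N_\pm$ count the examples at $(0,\pm1)$, and let $N_i$ count those in $\{i\}\times\{\pm1\}$. We make three choices of $v$ in (13).

First, $v=r$ gives $\|r\|_{\mathcal H}\le\|f^*\|_{\mathcal H}$. By (11), $|z_j|\le1$ for all $j$.

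Second, $v=\psi$ gives $(N_++N_-+2\rho)w+(N_+-N_-)z_0=0$. So $|w|\le|z_0|$.

Third, for $i\in I$, let $v$ have coordinates $(w,z_0,\dots,z_{i-1},0,0,\dots)$. The right side of (13) vanishes by (12). On the left, the terms from beyond cell $i$ vanish, and those from before cell $i$ are non-negative multiples of squares. So the contribution of cell $i$ is at most zero. Multiplied by four, this reads

$$
\big(N_i+2\rho(h_i^{-1}+h_i)\big)z_{i-1}^2+(N_i-\nu_i)\,z_{i-1}z_i\le0 .
$$

Therefore

$$
|z_{i-1}|\le\frac{|N_i-\nu_i|}{N_i+\nu_i}\,|z_i| .
$$

Every such ratio is at most one. Combining the three estimates,

$$
\|Pf_n\|^2=\frac{w^2}2\le\frac12\prod_{i\in I'}\frac{(N_i-\nu_i)^2}{\nu_i^2}.
$$

For independent Poisson counts with means $\nu_i$, the product has expectation $\prod_{i\in I'}\nu_i^{-1}$. Lemma A.4 completes the proof. ∎

**Theorem 7.**

*(a) Let $\mathcal E_n^*(\rho,L)$ be the infimum of $\mathcal E_n$ over all problems with $\omega\ge1/4$ and $b\ge e^{-L}$. Fix $\eta\in(0,1)$. For all large $n$, uniformly over $n^{-1+\eta}\le\rho\le n^{1-\eta}$ and $4\le L\le n^{\eta/2}$,*

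$$
\log\frac1{\mathcal E_n^*(\rho,L)}=\Theta\Big(\sqrt{nL/\rho}\,\log n\Big),
$$

*with constants depending only on $\eta$.*

*(b) Fix $\rho>0$ and any positive sequence $\varepsilon_n\to0$. There is a single problem with $\omega=1/4$ and $b\ge e^{-4}/16$ such that $\mathcal E_n\le n^{-\varepsilon_n\sqrt n}$ for infinitely many $n$.*

*The examples in both parts have a group of order two, an equivariant kernel and $\|f^*\|_{\mathcal H}^2=2$.*

*Proof.* (a) In the stated range we have $\lceil\log(2/b)\rceil\le L+2$, $L\le\sqrt{nL/\rho}$ and $\kappa\le2n^2$. Theorem 5 then gives $\log(1/\mathcal E_n^*)=O(\sqrt{nL/\rho}\,\log n)$.

For the other direction, take a chain with

$$
m=\Big\lfloor\tfrac18\sqrt{nL/\rho}\Big\rfloor,\qquad \pi_i=\frac1{2m},\qquad \nu_i=\frac n{2m}.
$$

Note that $m\to\infty$ uniformly over the range. We have $8\Sigma=16\rho m^2/n\le L/4$. Since $L\ge4$, this gives $b\ge e^{-L/4}/16\ge e^{-L}$. Also $2m/n\le\sqrt{L/(n\rho)}\le n^{-\eta/4}$. Lemma 6 gives $\mathcal E_n\le2\sqrt n\;n^{-\eta m/4}$, as required.

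(b) Build an infinite chain from consecutive blocks $t=1,2,\dots$. Block $t$ has total mass $a_t=2^{-t-1}$ and is tuned to a sample size $n_t$. It consists of $m_t=\lfloor a_t\sqrt{n_t/\rho}\rfloor$ cells, each with

$$
\pi_i=a_t/m_t,\qquad \nu_i=n_t\pi_i\ge\sqrt{n_t\rho}.
$$

Provided every $m_t\ge1$, we have

$$
\Sigma=\sum_t\frac{\rho m_t^2}{n_ta_t}\le\sum_ta_t=\frac12 .
$$

Lemma 6, with $I'$ equal to block $t$, gives $\mathcal E_{n_t}\le2\sqrt{n_t}\,(n_t\rho)^{-m_t/2}$. This bound does not depend on the other blocks. As $n_t\to\infty$ with $t$ fixed, its logarithm is

$$
-\Big(\frac{a_t}{2\sqrt\rho}+o(1)\Big)\sqrt{n_t}\,\log n_t .
$$

Since $\varepsilon_n\to0$, we can choose $n_1<n_2<\cdots$ large enough that the claimed inequality holds at every $n_t$. ∎

### 4.3 Standard Kernels

The cancellation in Lemma 6 is what produces the logarithm in the exponent. The factor $\sqrt n$ appears without any tuning. The next example uses a stationary kernel whose norm is preserved by the group, one of the two classes highlighted in [1].

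**Theorem 8.** *Let $\mathcal X=([-1,1]\times\{0\})\cup(\{0\}\times[0,1])\subset\mathbb R^2$, with $\mu$ the normalised length measure. Let $\mathcal G=\{\pm1\}$ act by changing the sign of the first coordinate. Take $k(x,y)=e^{-\|x-y\|_1}$ and $f^*=k_{(0,1)}$. Then $b>0$, and for all $n\ge64\max(\rho,1/\rho)$,*

$$
\mathcal E_n\le8\sqrt n\,\exp\Big(-\tfrac14\sqrt{n/\rho}\Big).
$$

*Proof.* We have $b>0$ because $f^*>0$ and $k^\perp$ is continuous and not identically zero.

The residual satisfies $r=f^*-\rho^{-1}\sum_jr(X_j)k_{X_j}$. As in Lemma 6, $|r|\le\|r\|_{\mathcal H}\le\|f^*\|_{\mathcal H}=1$. Parametrise each of the three arms of $\mathcal X$ by the distance $t\in[0,1]$ from the origin. Write $r_0$ for the restriction of $r$ to the vertical arm, and $r_\pm$ for the other two.

Almost surely no example lies at the origin or at the end of an arm. Differentiating the kernel shows that, on each arm,

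$$
r''=r+\frac2\rho\sum_jr(t_j)\,\delta_{t_j}
$$

in the sense of distributions, where the $t_j$ are the examples on that arm. It also gives

$$
r_\pm'(1)=-r_\pm(1),\qquad r_0'(0)+r_+'(0)+r_-'(0)=-r(0).
$$

By the differential equation, both $rr'$ and $rr'+r^2$ are non-decreasing along each arm. The second quantity vanishes at $t=1$ on the horizontal arms. Hence $r_\pm r_\pm'\le-r_\pm^2$, and in particular $|r_\pm|\le|r(0)|$. Since $Pr$ vanishes on the vertical arm,

$$
\|Pf_n\|^2\le r(0)^2 .
$$

The condition at the origin now gives $r(0)r_0'(0)\ge r(0)^2$. If $r(0)\ne0$ then, after a possible change of sign, $r_0$ is positive, increasing and convex.

Let $m=\lfloor\frac14\sqrt{n/\rho}\rfloor$. The assumption on $n$ ensures that $m\ge1$ and $\rho m\ge1$. Divide the vertical arm into $m$ equal intervals, and let $N_i$ count the examples in the lower half of the $i$th. On its upper half, $r_0'\ge(2N_i/\rho)\,r_0(\frac{i-1}m)$. Therefore

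$$
r_0\Big(\frac im\Big)\ge\Big(1+\frac{N_i}{\rho m}\Big)r_0\Big(\frac{i-1}m\Big),
\qquad\text{and so}\qquad
r(0)^2\le\prod_{i\le m}\frac{(\rho m)^2}{(1+N_i)^2}.
$$

For a Poisson variable $N$ with mean $\nu=n/(6m)$,

$$
\mathbb E\frac1{(1+N)^2}\le\mathbb E\frac2{(N+1)(N+2)}\le\frac2{\nu^2}.
$$

With Poisson counts, each factor in the product thus has mean at most $72\rho^2m^4/n^2\le72/256<1/e$. Lemma A.4 gives $\mathcal E_n\le e\sqrt n\,e^{-m}$, which implies the claim. ∎

In both examples $J$ vanishes on a set of positive measure. Some degeneracy of $J$ is necessary for such fast decay.

**Proposition 9.** *Fix $\rho>0$ and a problem with $\|f^*\|>0$. If $\int J^{-a}\,d\mu<\infty$ for some $a>0$, then $\mathcal E_n\ge n^{-O(1)}$.*

*Proof.* Write $r_l=f^*-f_l$. By (4) and exchangeability, each coefficient $\alpha_i$ of $f_{n-1}$ satisfies $\mathbb E|\alpha_i|\le\rho^{-1}\mathbb E\|r_{n-2}\|_{L_1}$. Hence

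$$
\|f^*\|_{L_1}\le\mathbb E\|r_{n-1}\|_{L_1}+\frac n\rho\,\mathbb E\|r_{n-2}\|_{L_1}.
$$

So $\mathbb E\|r_l\|_{L_1}\ge\|f^*\|_{L_1}/\kappa$ for some $l\in\{n-2,n-1\}$.

Comparing the KRR objective at $f_l$ and at $0$ gives $\sup|r_l|\le1+\sqrt{n/\rho}\le2\kappa$. Splitting according to whether $J\ge t$, for any $t>0$ we get

$$
\|r_l\|_{L_1}\le\|Pf_l\|+\frac1t\int|\mathcal Or_l|\,J\,d\mu+2\kappa\,t^a\int J^{-a}\,d\mu .
$$

Choose $t$ so that the last term equals $\|f^*\|_{L_1}/(2\kappa)$. Then $1/t=n^{O(1)}$. By Lemmas 2 and 3, the other two terms have expectation at most $n^{O(1)}\sqrt{\mathcal E_n}$. ∎

Proposition 9 covers Gaussian and polynomial kernels on a sphere of positive dimension, with uniform inputs, an orthogonal action and $\mathcal H_\perp\ne\{0\}$. There $J$ is a non-zero real analytic function, and a sufficiently small negative power of such a function is integrable.

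## 5 Related Work

The identity $\Delta(f,\mathcal Of)=\|Pf\|^2$ is due to Elesedy and Zaidi [3]. They compute the gap for minimum-norm least squares with Gaussian inputs. There the noiseless gap vanishes once $n$ reaches the input dimension, so a positive ridge is needed for a result like Theorem 5. Our setting comes from [1]. The thesis [2] isolates $\mathcal E_n$ and gives conditions under which it tends to zero. Bouabid, Fawkes and Sejdinovic [4] adapt the argument of [1] to another projection. Their bound requires the conditional variance of the labels to be bounded below.

Mei, Misiakiewicz and Montanari [5], Bietti, Venturi and Bruna [6], and Tahmasebi and Jegelka [7] quantify the gain from training with an invariant kernel on spheres, hypercubes and manifolds. The first of these also shows that averaging after training gains little in a high-dimensional regime. Klintebäck, Ortner and Silberman [8] and Tahmasebi, Weber and Jegelka [9] bound the error left by partial data augmentation. In particular, [8] relates the non-invariant part of a least squares fit to the residual of the invariant fit, which is similar in spirit to Lemma 3. Long, Peng and Wu [10] study rates and saturation for the total error of noiseless KRR. A lower bound on the total error does not bound its non-invariant part from below.

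Several of our tools have precedents. Weighting by determinants to remove the non-linearity of a matrix inverse is the idea behind determinantal averaging [11]. Lemma A.2 follows the pattern of the polynomials of degree $O(\sqrt{n\log(1/\varepsilon)})$ known from approximate inclusion–exclusion and small-error approximation of the OR function [12, 13]. The norm (10) is a linear finite element energy under the midpoint rule, a device used to build absorbing boundary conditions [14]. Theorem 8 is an instance of the screening effect in kriging [15].

## 6 Discussion

Feature averaging has a strict benefit in KRR even without label noise. The size that can be guaranteed in general is $n^{-\Theta(\sqrt n)}$, in place of the rate $1/n$ in (1). Effective dimension and overlap with the target are therefore not enough to give a polynomial guarantee. An additional condition, such as the one in Proposition 9, is needed.

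We have not optimised the constant in the exponent, and our lower bounds are in expectation. We also do not know whether one fixed problem can have $\mathcal E_n\le n^{-c\sqrt n}$ for all large $n$. Theorem 8 achieves this without the logarithm in the exponent, and Theorem 7(b) comes arbitrarily close along a subsequence. Finally, Proposition 4 makes no use of symmetry, so it may help to bound the noiseless benefit of other linear constraints.

## Appendix A: Useful Results

**Lemma A.1.** *Suppose $q(x,y)=\sum_{a\le N}\phi_a(x)\psi_a(y)$ pointwise, with $\phi_a$ and $\psi_a$ bounded and measurable. Then $\int|q(x,x)|\,d\mu(x)\le\sqrt N\,\|T_q\|_{\rm HS}$.*

*Proof.* Let $M$ be multiplication by the sign of $q(x,x)$. The integral equals $\sum_a\langle M\phi_a,\psi_a\rangle=\operatorname{Tr}(MT_q)$. This is at most the trace norm of $T_q$, and $T_q$ has rank at most $N$. ∎

**Lemma A.2.** *Let $R>0$, let $L\ge1$ be an integer, and suppose $(1+R/i)^{-1}\le z_i\le1$ for $i=1,\dots,N$. There is a real polynomial $q$ of degree at most $7(L+\sqrt{RL})$ such that $q(0)=1$, $|q|\le1$ on $[0,1]$, and $\sqrt{Rz_i}\,|q(z_i)|\le e^{-L}$ for all $i$.*

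*Proof.* For an integer $d\ge1$, define a polynomial of degree $d$ by

$$
\Psi_d(\sin^2\vartheta)=\frac{\sin((2d+1)\vartheta)}{(2d+1)\sin\vartheta}.
$$

It equals one at zero and vanishes at $\sin^2(\pi/(2d+1))$. On $(0,1]$ it satisfies

$$
|\Psi_d(z)|\le\min\Big\{1,\ \frac1{(2d+1)\sqrt z}\Big\}.
$$

Put $d_0=\lceil\sqrt R/2\rceil$ and $d_*=\lceil\frac32\sqrt{1+R/L}\,\rceil$. For $1\le i\le\min(L,N)$, put

$$
d_i=\lceil2/\sqrt{z_i}\,\rceil,\qquad a_i=z_i^{-1}\sin^2\frac\pi{2d_i+1}\in(0,1].
$$

Define

$$
q(z)=\Psi_{d_0}(z)\,\Psi_{d_*}(z)^L\prod_{i=1}^{\min(L,N)}\Psi_{d_i}(a_iz).
$$

Then $q(0)=1$, $|q|\le1$ on $[0,1]$, and $q(z_i)=0$ for $i\le L$. For $i>L$ we have $\sqrt{Rz_i}\,|\Psi_{d_0}(z_i)|\le1$ and $|\Psi_{d_*}(z_i)|\le1/3$. Since $d_i\le3+2\sqrt{R/i}$, the degree is at most

$$
\Big(1+\tfrac12\sqrt R\Big)+\Big(\tfrac52L+\tfrac32\sqrt{RL}\Big)+\Big(3L+4\sqrt{RL}\Big)\le7\big(L+\sqrt{RL}\big).\qquad∎
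$$

**Lemma A.3.** *If $p(t)=\sum_{j\le m}p_jt^j$ satisfies $|p|\le1$ on $[0,1]$, then $|p_j|\le6^m$ for every $j$.*

*Proof.* Bernstein's inequality [16, Chapter 4] states that a polynomial of degree at most $m$, bounded by one on $[-1,1]$, has modulus at most $(|\zeta|+|\zeta^2-1|^{1/2})^m$ at any $\zeta\in\mathbb C$. Taking $\zeta=2t-1$ gives $|p(t)|\le(3+\sqrt8)^m\le6^m$ on the circle $|t|=1$. Now apply Cauchy's estimate. ∎

**Lemma A.4.** *Let $N_i$ be the number of the inputs $X_1,\dots,X_n$ in $A_i$, for finitely many disjoint measurable sets $A_i$. Let $N_i'$ be independent Poisson variables with means $n\mu(A_i)$. For every non-negative function $\varphi$,*

$$
\mathbb E\,\varphi(N_1,N_2,\dots)\le e\sqrt n\;\mathbb E\,\varphi(N_1',N_2',\dots).
$$

*Proof.* The $N_i'$ are distributed as the counts in a sample whose size is Poisson with mean $n$. That size equals $n$ with probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$. Condition on this event. ∎
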